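# SGD on Saturating Diagonal Networks Learns Sparse Functions at Their Statistical Query Cost

Claude

*Autonomous unpublished manuscript*

## Abstract

We study which features the sampling noise of Stochastic Gradient Descent (SGD) can find. The input consists of $d$ independent uniform bit strings of fixed length, and the label is bounded and depends on a fixed number of them. We train a diagonal network with saturating weights by one-pass SGD on the square loss, with small initialization, a constant step size and an explicit stopping rule. For every such target, we determine exactly which coordinates the network selects. With $O(d^\ell)$ parameters, where $\ell$ is the statistical query leap of the target, it selects all relevant coordinates from $O(\log d)$ samples. Training a small output layer then brings the risk arbitrarily close to the Bayes risk. The total cost matches the statistical query bound up to a logarithm, although the mean gradient of the square loss only gives access to correlations.

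The mechanism uses moments of the noise beyond its covariance. We exhibit targets with $\ell=1$ for which a diffusion with the exact mean and covariance of SGD, run on the same diagonal network, never learns anything about the relevant coordinates. On any network whose outputs and Jacobian leverage are bounded by a given polynomial in $d$, Gaussian gradients with these two moments can require an arbitrarily high power of $d$ steps.

## 1 Introduction

The training loss of a neural network often stays flat for long periods while its representation improves. Andriushchenko et al. (2023) observed that, with large step sizes, such periods produce sparse features. They attributed this hidden progress to the multiplicative noise of SGD, and modelled it by a stochastic differential equation (SDE) with constant label noise. In this picture the gradient supplies the information about the target, and the noise removes what is not needed.

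The noise of SGD, however, is itself computed from the labels. This raises two questions. *Which sparse features can SGD find while the loss is flat? Does an SDE find the same ones?*

We answer both for a family of diagonal networks in the one-pass setting. The starting point is elementary. A weight updated by $\theta\leftarrow\theta(1+\eta Z)$, with $|\eta Z|$ bounded below one, grows at the rate

$$\mathbb E\log(1+\eta Z)=\eta\,\mathbb EZ-\tfrac{\eta^2}{2}\,\mathbb EZ^2+\tfrac{\eta^3}{3}\,\mathbb EZ^3-\cdots. \tag{1}$$

Gradient flow depends on the first moment of $Z$, and a diffusion on the first two. SGD with a fixed step size depends on all of them. When $Z$ is a residual times a feature, the growth rate therefore tests whether the two are *independent*, which is much more than testing whether they are correlated.

### 1.1 Our Contributions

Throughout, inputs are uniform, labels are bounded, and the target is fixed as $d$ grows.

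**An exact description of the learned features.** We consider a diagonal network over interactions of at most $\ell$ coordinates, whose weights saturate at random levels. From a small initialization and for every constant step size, suitably stopped SGD selects exactly the *$\ell$-closure* of the label (Theorem 3.1). This is the set obtained by repeatedly adding minimal groups of at most $\ell$ coordinates that are not independent of the label and the coordinates found so far.

**Learning every sparse target.** With a second phase that trains an output layer, every target of leap $\ell$ is learned from $O(\log d)$ samples in $O(d^\ell\log d)$ operations (Theorem 3.2). In particular, every polynomial in a fixed number of variables on $[0,1]^d$ is learned with $O(d)$ parameters (Corollary 3.3). We use no momentum, no sample reuse and no nonlinear transformation of the labels.

**A separation from diffusion models.** Already in the usual diagonal linear network, small-initialization SGD finds every coordinate that is not independent of the label, for generic step sizes. We compute the sharp sample threshold (Proposition 2.1). For suitable targets, the SDE with the exact covariance has a law that does not depend on the relevant coordinates at all. A quantitative lower bound extends to all networks with bounded outputs and leverage (Theorem 4.1).

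### 1.2 Related Work

The sparsifying effect of noise in diagonal networks was established for label noise by HaoChen et al. (2021) and Pillaud-Vivien et al. (2022), and for an SDE model of sampling noise by Pesme et al. (2021). Even et al. (2023) derived the exact product formula for discrete SGD that underlies our warm-up. Its higher odd-order terms are a negligible perturbation in their linear regression problem, whereas here they carry the signal. Li et al. (2019) and García Malaxechebarría et al. (2026) justify SDE approximations in small-step and high-dimensional scalings. Our step sizes lie outside those scalings.

Abbe et al. (2022, 2023) related the cost of learning sparse functions by SGD to a leap defined through correlations. Joshi et al. (2024) characterized the query complexity of support recovery. They showed that gradient queries for the square loss have only correlational power, while certain other losses have the full power of statistical queries. Our closure is a reformulation of their statistical query leap.

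Several methods go beyond correlations by changing the training procedure or the data. They reuse samples (Dandi et al., 2024; Lee et al., 2024), update the layers in turn on the same sample (Tsiolis et al., 2025), or use temporally correlated inputs (Cornacchia et al., 2026). Tsiolis et al. are closest in spirit, since they show for single-index models that the learning rate controls non-correlational terms. Abbe and Sandon (2020) and Abbe et al. (2021) proved that SGD can emulate general learning algorithms on networks that encode those algorithms, with polynomial overhead. Our network is also chosen for the analysis, but it is a single diagonal layer with identical initial weights, and the overhead is logarithmic. Barzilai and Shamir (2026) prove lower bounds for plain SGD with a dense first layer at standard initialization, a setting that excludes ours.

Our proofs borrow the logarithmic time scale of incremental learning (Berthier, 2023; Pesme and Flammarion, 2023) and the comparison with uninformative labels (Abbe and Sandon, 2020). Obtaining a $\log d$ dependence from multiplicative updates goes back to Littlestone (1988).

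## 2 The Information Carried by the Noise of SGD

### 2.1 Background: Sparse Targets and Their Closure

The input $x=(x_1,\dots,x_d)$ has independent coordinates, each uniform on $\{\pm1\}^q$. The Boolean cube is the case $q=1$. The label $y$ may be noisy, and after an affine change of units it lies in $[1,2]$. Let $S$ be the smallest set such that the law of $y$ given $x$ depends only on $x_S$, and let $k=|S|\ge1$. The law of $(x_S,y)$ is fixed as $d$ grows. Each SGD step uses one fresh sample and the loss $\frac12(h(x)-y)^2$.

A *signed character* $\chi$ is plus or minus a product of a nonempty set of input bits. Its *support* is the set of coordinates to which those bits belong. Let $\mathcal C_\ell$ be the set of signed characters whose support has at most $\ell$ elements, so that $|\mathcal C_\ell|=O(d^\ell)$.

We call $U\subseteq[d]$ **$\ell$-closed** if

$$\mathbb E[\chi(x)\mid y,x_U]=0\quad\text{for every }\chi\in\mathcal C_\ell\text{ with }\operatorname{supp}\chi\not\subseteq U. \tag{2}$$

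Equivalently, every group of at most $\ell$ coordinates outside $U$ is independent of $(y,x_U)$. The set $S$ is closed, and the tower property shows that intersections of closed sets are closed. Hence there is a smallest closed set $U_\ell\subseteq S$, the **$\ell$-closure**. The **leap** is the least $\ell$ with $U_\ell=S$. It is at most $k$.

This is the statistical query leap of Joshi et al. (2024). They show that recovering $S$ with $Q$ adaptive statistical queries of tolerance $\varepsilon$ requires $Q/\varepsilon^2\ge c\,d^{\,\mathrm{leap}}$. We use this result only as a benchmark.

### 2.2 A Warm-up: Diagonal Linear Networks

Take $q=1$ and $h_{u,v}(x)=\langle\beta,x\rangle$ with $\beta=u\odot v$. Initialize at $u=\alpha\mathbf 1$ and $v=0$. For a step size $0<\eta<1/2$, define

$$g=\operatorname{artanh}(\eta y),\qquad m(\eta)=\min_{j\in S}|\mathbb E[x_jg]|,\qquad I(\eta)=\sup_{\lambda\in\mathbb R}\{\lambda m(\eta)-\mathbb E\log\cosh(\lambda g)\}.$$

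**Proposition 2.1.** *Suppose that no $x_j$ with $j\in S$ is independent of $y$.*

1. *We have $I(\eta)>0$ outside a discrete subset of $(0,1/2)$.*
2. *Fix $\eta$ with $I(\eta)>0$ and $c>0$. Run $T=\lfloor c\log d\rfloor$ steps from $0<\alpha\le4^{-T}/d$. As $d\to\infty$, the probability that the $k$ largest $|\beta_j|$ are those indexed by $S$ tends to $1$ if $cI(\eta)>1$, and to $0$ if $cI(\eta)<1$.*
3. *Let $n_j$ be the least odd integer with $\mathbb E[x_jy^{n_j}]\ne0$, and let $n=\max_{j\in S}n_j$. If $n\ge3$, then $1/I(\eta)\asymp\eta^{2-2n}$ as $\eta\to0$.*

The output stays uniformly close to zero during this run, so the progress is invisible in the loss. Part 3 quantifies the benefit of large steps. If some relevant coordinate is uncorrelated with the label, the sample threshold grows at least as fast as $\eta^{-4}$ when the step size decreases.

Two obstacles separate this proposition from learning. The relevant weights end at very different scales. Moreover, a relevant coordinate may be independent of $y$ and become visible only jointly with others. Saturation removes both obstacles.

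## 3 Sparse Feature Learning for Every Target

### 3.1 The Network and the Schedule

**The diagonal layer.** Let $\sigma(t)=t/(1+t)$ for $t\ge0$. There is one unit, with one trainable weight $\theta_\chi$, for each $\chi\in\mathcal C_\ell$:

$$h_\theta(x)=b+\sum_{\chi\in\mathcal C_\ell}\kappa_\chi(x)\,\sigma\!\left(\frac{\theta_\chi^2}{\kappa_\chi(x)}\right)(2+\chi(x)). \tag{3}$$

The coefficient of the feature $2+\chi$ is close to $\theta_\chi^2$ for small weights, and saturates at the level $\kappa_\chi$.

The bias and the levels are random, independent and never trained. Put $K=2^{qk+1}$ and $\kappa_0=1/(48K)$. The bias $b$ is uniform on $[0,1/8]$. The level $\kappa_\chi$ is a table indexed by the values of all bits of $x_{\operatorname{supp}\chi}$, except the last bit that occurs in $\chi$. Its entries are independent and uniform on $[\kappa_0,2\kappa_0]$.

For $q=\ell=1$, each table is a single number. The model is then a quadratically parametrized linear predictor on the features $2\pm x_j$, with saturating coefficients.

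**The large step size phase.** Initialize every weight at $e^{-L}$ and run SGD with a constant step size $\eta$:

$$\theta_\chi\leftarrow\theta_\chi\left[1+2\eta\,(y-h_\theta(x))\,(2+\chi(x))\,\sigma'\!\left(\frac{\theta_\chi^2}{\kappa_\chi(x)}\right)\right]. \tag{4}$$

Stop at the first time $\tau$ at which more than $K$ weights are at least $e^{-\Gamma}$, where $\Gamma=L^{3/4}(\log d)^{1/4}$. This rule uses nothing about the target except $k$.

**The fitting phase.** Freeze $h=h_{\theta_\tau}$ and consider

$$F_a(x)=h(x)+\sum_{i=0}^{M-1}a_i\,(h(x)+1-2i/M)_+. \tag{5}$$

Train $a$ from zero by $T'$ steps of SGD with a small step size $\eta'$, and return the average $\bar a$ of the iterates.

### 3.2 Main Results

**Theorem 3.1 (Selected features).** *Fix $q$, $\ell$, the law of $(x_S,y)$, a step size $\eta>0$ and $\delta\in(0,1)$. There are $c,C>0$, independent of $d$ and of the location of $S$, with the following property. If $d\ge C$ and $L\ge C\log d$, then with probability at least $1-\delta$:*

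1. *The phase ends at a time $\tau\le L/\log(1+\eta)$.*
2. *There is a set $O$ of at most $K$ units, whose supports have union exactly $U_\ell$, such that at time $\tau$*
$$\theta_\chi\ge1\ \text{ for }\chi\in O,\qquad\sum_{\chi\notin O}\theta_\chi^2\le e^{-\sqrt{L\log d}}.$$
3. *There is a function $H$ of $x_{U_\ell}$, with values in $[0,1/4]$ that differ by at least $c$ at distinct arguments, such that*
$$\sup_x|h_{\theta_\tau}(x)-H(x_{U_\ell})|\le C/\sqrt L.$$

Thus the network keeps a bounded number of features, and its output is an injective code of the closure, up to a vanishing error.

**Theorem 3.2 (Generalization).** *In the same setting, fix $\varepsilon>0$. There are $M,\eta',T'$, independent of $d$, such that for all large $d$, on the event of Theorem 3.1,*

$$\mathbb E\,(F_{\bar a}(x)-y)^2\le\mathbb E\,(\mathbb E[y\mid x_{U_\ell}]-y)^2+\varepsilon.$$

*The expectation on the left is over the fitting phase and a test sample.*

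When $\ell$ is the leap, the right side is the Bayes risk plus $\varepsilon$. Taking $L=C\log d$ gives $O(\log d)$ samples and $O(d^\ell\log d)$ arithmetic operations. For labels with finitely many values, $\Omega(\log d)$ samples are necessary to identify $S$, because each label supplies a bounded number of bits.

**Corollary 3.3.** *Let $x$ be uniform on $[0,1]^d$ and $y=f(x_S)$, where $f$ is any fixed nonconstant polynomial, affinely rescaled into $[1,2]$. Fix $\eta,\varepsilon,\delta>0$. For a large enough constant $q$, give the network with $\ell=1$ the first $q$ binary digits of each coordinate. For large $d$, with probability at least $1-\delta$, the procedure reaches expected risk at most $\varepsilon$ using $O(d)$ parameters and $O(\log d)$ samples.*

*Proof.* Suppose $f$ has degree $r\ge1$ in $x_j$. Then $\mathbb E[f^2\mid x_j]$ is a polynomial of degree $2r$ with positive leading coefficient. For large $q$, its averages over the dyadic intervals of length $2^{-q}$ are not all equal. The quantized coordinate is therefore not independent of $y$, so $j\in U_1$. By uniform continuity, the Bayes risk of the quantized problem tends to zero as $q$ grows. Apply Theorem 3.2. ∎

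### 3.3 The Effective Dynamics Behind the Plateaus

Call a unit a *candidate* if its support lies in $S$, and *null* otherwise. There are at most $K$ candidates. For a set $O$ of candidates, let $U(O)$ be the union of their supports, and put

$$h_O=b+\sum_{\chi\in O}\kappa_\chi\,(2+\chi)\in[0,1/4].$$

This is the output when the units in $O$ are saturated and all others vanish. In that state, the logarithm of a small weight grows at the mean speed

$$\omega_\chi(O)=\mathbb E\log\big(1+2\eta(y-h_O)(2+\chi)\big)=\nu(O)+m_\chi(O). \tag{6}$$

Here $\nu(O)=\mathbb E\,N(y-h_O)$ and $m_\chi(O)=\mathbb E[\chi\,G(y-h_O)]$, with

$$N(r)=\tfrac12\log\big((1+6\eta r)(1+2\eta r)\big),\qquad G(r)=\tfrac12\log\frac{1+6\eta r}{1+2\eta r}.$$

Both $\omega_\chi$ and $\nu$ lie between $\omega_-=\log(1+\eta)$ and $\omega_+=\log(1+12\eta)$. Moreover $m_{-\chi}=-m_\chi$, and $m_\chi=0$ for null units.

**The race.** Start positions $\xi_\chi$ and a clock $\xi_0$ at $-1$, with $s_0=0$ and $O_0=\emptyset$. During stage $i$, each unit outside $O_i$ moves at speed $\omega_\chi(O_i)$, and the clock moves at speed $\nu(O_i)$. Let $s_{i+1}$ be the first time at which one of them reaches zero.

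- If the clock is at zero, the race ends, and we set $p=i$.
- Otherwise the units at zero *open*, and they are added to $O_i$ to form $O_{i+1}$.

Null units move with the clock and never open. Hence $p\le K$ and $s_{p+1}\le1/\omega_-$.

**Proposition 3.4.** *For almost every choice of the bias and the levels, $U(O_p)=U_\ell$, and $h_{O_p}$ is an injective function of $x_{U_\ell}$.*

The sign of $m_\chi$ does not matter, because one of the two units $\pm\chi$ gains on the clock. Each opening writes new coordinates into the residual, which exposes further dependencies. Appendix C shows that $L^{-1}\log\theta_\chi$ follows the race, with time divided by $L$.

## 4 Diffusion Models Miss These Features

Take $q=1$. For $f:\{\pm1\}^k\to[1,2]$ and an injection $\pi:[k]\to[d]$, let

$$y=f_\pi(x)=f(x_{\pi(1)},\dots,x_{\pi(k)}).$$

Given a network $h_\theta$ that is differentiable in $\theta$, let $\mu_\pi(\theta)$ and $\Sigma_\pi(\theta)$ be the mean and covariance of the stochastic gradient $(h_\theta(x)-y)\nabla h_\theta(x)$.

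A *Gaussian gradient* at $\theta$ is a fresh sample of $\mathcal N(\mu_\pi(\theta),\Sigma_\pi(\theta)+\rho^2I)$, for a fixed $\rho\ge0$. When $\rho=0$, descent with Gaussian gradients is the Euler scheme of the SDE with the exact covariance of SGD. Put $J_\theta=\mathbb E[\nabla h_\theta\nabla h_\theta^\top]+\rho^2I$, and let $J_\theta^+$ be its pseudoinverse.

**Theorem 4.1.** *For every integer $D\ge4$ there are $k$ and an injective $f:\{\pm1\}^k\to[1,2]$ with the following properties.*

1. *If $h_\theta$ is affine in $x$ for every $\theta$, then the loss, $\mu_\pi$ and $\Sigma_\pi$ do not depend on $\pi$.*
2. *Let $d\ge2k$ and $B\ge2$. Let $h_\theta$ be any network such that, for all $\theta$ and $x$,*
$$|h_\theta(x)|\le B,\qquad\nabla h_\theta(x)^\top J_\theta^+\nabla h_\theta(x)\le B.$$
*For uniform $\pi$, every predictor $\hat h$ computed from $T\ge1$ adaptively chosen Gaussian gradients satisfies*
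$$\mathbb E\,(\hat h(x)-f_\pi(x))^2\ge\operatorname{Var}(f)-C_fB^2\sqrt{T/d^D}.$$

Since $f$ is injective, every relevant bit is a function of the label, and the leap is one. Proposition 2.1 and Theorem 3.2 therefore apply with $O(d)$ parameters and $O(\log d)$ steps.

Both diagonal networks used in those results are affine in $x$. By part 1, their exact-covariance SDE has the same coefficients for every location of $S$. The same is true of their label noise SDE. These diffusions reveal nothing about $S$, however long they run.

The second condition in part 2 bounds the leverage of the Jacobian. It holds with $B=\sup\|\nabla h\|^2/\rho^2$ when $\rho>0$. It also holds with $\rho=0$ and $B=O(d^r)$ when the Jacobian columns are polynomials of degree at most $r$, whatever the scale of the weights.

## 5 Conclusions and Insights

**Noise as a source of information.** In the networks studied here, SGD on the square loss detects all dependencies of a given order, including those that its mean gradient misses. This is enough to attain the statistical query cost of every fixed sparse target, up to a logarithm.

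**The scope of SDE models.** Matching the drift and the covariance does not guarantee matching the learned features. The discrepancy in (1) is of third order in the step size, but it can contain all the information about the support.

**Limitations.** The saturating layer is designed for the analysis, and training is layerwise. The constants depend on the target and on the step size, and we have no useful bound on their growth with $k$. Our plateaus come from small initialization, whereas those observed by Andriushchenko et al. (2023) come from bouncing across a valley during multi-pass training. Our results do not contradict their experiments, and they leave open how much standard deep networks use higher moments of the noise.

## References

- Abbe, Boix-Adserà, Misiakiewicz (2022). The merged-staircase property. *COLT*.
- Abbe, Boix-Adserà, Misiakiewicz (2023). SGD learning on neural networks: leap complexity and saddle-to-saddle dynamics. *COLT*.
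- Abbe, Kamath, Malach, Sandon, Srebro (2021). On the power of differentiable learning versus PAC and SQ learning. *NeurIPS*.
- Abbe, Sandon (2020). On the universality of deep learning. *NeurIPS*.
- Andriushchenko, Varre, Pillaud-Vivien, Flammarion (2023). SGD with large step sizes learns sparse features. *ICML*.
- Barzilai, Shamir (2026). Limitations of SGD for multi-index models beyond statistical queries. arXiv:2602.05704.
- Berthier (2023). Incremental learning in diagonal linear networks. *JMLR*.
- Cornacchia, Mikulincer, Mossel (2026). The benefits of temporal correlations: SGD learns k-juntas from random walks efficiently. arXiv:2605.10237.
- Dandi, Troiani, Arnaboldi, Pesce, Zdeborová, Krzakala (2024). The benefits of reusing batches for gradient descent in two-layer networks. *ICML*.
- Even, Pesme, Gunasekar, Flammarion (2023). (S)GD over diagonal linear networks. arXiv:2302.08982.
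- García Malaxechebarría, Paquette, Fazel, Drusvyatskiy (2026). High-dimensional limit of SGD for diagonal linear networks. arXiv:2605.17177.
- HaoChen, Wei, Lee, Ma (2021). Shape matters: understanding the implicit bias of the noise covariance. *COLT*.
- Joshi, Misiakiewicz, Srebro (2024). On the complexity of learning sparse functions with statistical and gradient queries. *NeurIPS*.
- Lee, Oko, Suzuki, Wu (2024). Neural network learns low-dimensional polynomials with SGD near the information-theoretic limit. *NeurIPS*.
- Li, Tai, E (2019). Stochastic modified equations and dynamics of stochastic gradient algorithms I. *JMLR*.
- Littlestone (1988). Learning quickly when irrelevant attributes abound. *Machine Learning*.
- Pesme, Flammarion (2023). Saddle-to-saddle dynamics in diagonal linear networks. *NeurIPS*.
- Pesme, Pillaud-Vivien, Flammarion (2021). Implicit bias of SGD for diagonal linear networks. *NeurIPS*.
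- Pillaud-Vivien, Reygner, Flammarion (2022). Label noise (stochastic) gradient descent implicitly solves the Lasso for quadratic parametrisation. *COLT*.
- Tsiolis, Mousavi-Hosseini, Erdogdu (2025). From information to generative exponent: learning rate induces phase transitions in SGD. arXiv:2510.21020.

# Appendix

Section A treats the diagonal linear network. Section B determines the outcome of the race, and Section C shows that SGD follows it. Section D analyzes the fitting phase. Section E proves the lower bound.

## A Diagonal Linear Networks

*Proof of Proposition 2.1.*

**Part 1.** The function

$$\eta\mapsto\mathbb E[x_jg]=\sum_{n\text{ odd}}\frac{\eta^n}{n}\,\mathbb E[x_jy^n]$$

is analytic on $(-1/2,1/2)$. Odd polynomials are dense in $C[1,2]$. If all coefficients vanished, we would have $\mathbb E[x_j\mid y]=0$, and the bit $x_j$ would be independent of $y$. So the zeros are isolated for every $j\in S$. Since $\log\cosh t\le t^2/2$, we have $I(\eta)\ge m(\eta)^2/(2\mathbb Eg^2)$, which proves the claim.

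**Part 2.** Put $w^\pm=u\pm v$, and let $R_t=y_t-h(x_t)$ be the residual at step $t$. The update is $w_j^\pm\leftarrow w_j^\pm(1\pm\eta R_tx_{t,j})$. For large $d$, induction over $t\le T$ gives

$$|w_j^\pm|\le\alpha2^t,\qquad\sup_x|h(x)|\le4^{-T},\qquad|\eta R_t|<1.$$

Using $\beta=((w^+)^2-(w^-)^2)/4$, we obtain

$$\beta_j=\frac{\alpha^2}{2}\,\sinh(2Q_j)\prod_{t<T}(1-\eta^2R_t^2),\qquad Q_j=\sum_{t<T}x_{t,j}\operatorname{artanh}(\eta R_t).$$

The product is common to all coordinates, so the $|\beta_j|$ are ordered as the $|Q_j|$. Uniformly in $j$, we have $Q_j=Q_j^0+o(1)$, where $Q_j^0=\sum_{t<T}x_{t,j}\operatorname{artanh}(\eta y_t)$. The law of large numbers gives

$$\min_{j\in S}|Q_j^0|/T\to m(\eta)\in(0,\mathbb Eg).$$

Now condition on the labels. The $Q_j^0$ with $j\notin S$ are independent and identically distributed. Their logarithmic moment generating function, divided by $T$, converges almost surely to the smooth function $\mathbb E\log\cosh(\lambda g)$. Its Legendre transform $I_*$ is continuous on $(-\mathbb Eg,\mathbb Eg)$, and $I_*(m(\eta))=I(\eta)$. By the Gärtner–Ellis theorem, for $0<r<\mathbb Eg$,

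$$\mathbb P(|Q_j^0|>Tr\mid\text{labels})=d^{-cI_*(r)+o(1)}.$$

If $cI(\eta)>1$, take $r$ slightly below $m(\eta)$ and use a union bound. If $cI(\eta)<1$, take $r$ slightly above $m(\eta)$. By independence, some irrelevant coordinate then exceeds $Tr$ with probability tending to one.

**Part 3.** We have $m(\eta)\asymp\eta^n$ and $g\asymp\eta$. Part 1 gives $I\gtrsim m^2/\eta^2$. Since $m/\eta\to0$, the inequality $\log\cosh t\gtrsim\min(t^2,|t|)$ gives the matching upper bound. ∎

## B The Outcome of the Race

Fix a set $O$ of candidates. We view $m_\chi(O)$ and $\nu(O)$ as functions of $b$ and of the table entries of the units in $O$. They are real analytic on the open convex set where $\max_xh_O(x)<1$. This set contains the support of the random parameters, and it is preserved when any parameter decreases. Recall that a nonzero analytic function on a connected open set vanishes only on a set of measure zero.

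**Lemma B.1.** *Almost surely, $h_O$ is an injective function of $x_{U(O)}$.*

*Proof.* Suppose $x$ and $x'$ differ on the support of some $\chi\in O$. Either they select different entries of $\kappa_\chi$, or on that support they differ only in the omitted bit, in which case $\chi(x)\ne\chi(x')$. In both cases, $h_O(x)-h_O(x')$ is a nonzero linear form in the table entries. There are finitely many pairs to consider. ∎

**Lemma B.2.** *If $\mathbb E[\chi\mid y,x_{U(O)}]$ is not almost surely zero, then $m_\chi(O)\ne0$ almost surely.*

*Proof.* By analyticity, it suffices to show that $m_\chi(O)\equiv0$ forces the conditional expectation to vanish. Fix the tables, and put $e=h_O-b$ and $Y=y-e$.

Suppose some moment $\mathbb E[\chi Y^n]$ is nonzero, and take the least such $n$. It is positive because $\mathbb E\chi=0$. For every $j\ge1$, we have $|G^{(j)}(s)|\asymp s^{-j-1}$ as $s\to\infty$. Taylor's formula at $b=-s$ gives

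$$m_\chi(O)=\frac{G^{(n)}(s)}{n!}\,\mathbb E[\chi Y^n]+O(s^{-n-2}).$$

This is nonzero for large $s$, a contradiction.

Hence $\mathbb E[\chi(y-e)^n]=0$ for all $n$. These identities are polynomial in the table entries, so they hold for all real tables. Summing the exponential series and rescaling the tables, we get

$$\mathbb E[\chi\exp(ty-\lambda e)]=0\qquad\text{for all }t\ne0\text{ and }\lambda\in\mathbb R.$$

By Lemma B.1, we may choose tables for which $e$ is injective on $x_{U(O)}$. Exponentials in $\lambda$ with distinct rates are linearly independent. Therefore

$$\mathbb E[\chi\exp(ty)\,\mathbf 1\{x_{U(O)}=z\}]=0$$

for every $z$ and every $t\neq0$. A finite signed measure on $[1,2]$ is determined by its Laplace transform, so $\mathbb E[\chi\mid y,x_{U(O)}]=0$. ∎

The next lemma excludes the possibility that the last stage exactly cancels a lead acquired earlier.

**Lemma B.3.** *Let $\chi'\in O$ and $\gamma\ne0$, and fix all parameters except the table $\kappa_{\chi'}$. For every $\chi$ and almost every value of this table, $m_\chi(O)\ne\gamma\,\nu(O)$.*

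*Proof.* Send all entries of $\kappa_{\chi'}$ to $-\infty$. Then $y-h_O\to+\infty$ uniformly, so $\nu(O)\to\infty$. Meanwhile $|m_\chi(O)|\le\frac12\log3$. The analytic function $m_\chi(O)-\gamma\nu(O)$ is therefore not identically zero. ∎

*Proof of Proposition 3.4.* There are finitely many sets $O$, so Lemmas B.1 and B.2 hold for all of them at once.

**The race stays inside the closure.** Suppose $U(O_i)\subseteq U_\ell$, and let $\operatorname{supp}\chi\not\subseteq U_\ell$. By (2), $m_\chi(O_j)=0$ for all $j\le i$. So $\chi$ has moved with the clock and does not open at time $s_{i+1}$. By induction, $U(O_p)\subseteq U_\ell$.

**The final set is closed.** Let $\operatorname{supp}\chi\not\subseteq U(O_p)$. Neither $\chi$ nor $-\chi$ has opened, so both positions are nonpositive at time $s_{p+1}$. Their average equals the clock, which is zero. Both positions are therefore zero. The last stage has length $|\xi_0(s_p)|/\nu(O_p)$, so

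$$m_\chi(O_p)=\gamma\,\nu(O_p),\qquad\text{where }\gamma=\frac{\xi_0(s_p)-\xi_\chi(s_p)}{|\xi_0(s_p)|}. \tag{7}$$

We claim that $\gamma=0$ almost surely. This is clear if $p=0$. Otherwise, fix $\chi$, a possible sequence $(O_0,\dots,O_p)$, and a unit $\chi'\in O_p\setminus O_{p-1}$. The event that the race begins with this sequence depends only on $b$ and the tables of $O_{p-1}$. On that event, so does $\gamma$. Lemma B.3 and Fubini's theorem show that (7) holds with $\gamma\ne0$ only with probability zero. A finite union proves the claim.

Thus $m_\chi(O_p)=0$, and Lemma B.2 gives $\mathbb E[\chi\mid y,x_{U(O_p)}]=0$. So $U(O_p)$ is closed, and it contains $U_\ell$. Injectivity follows from Lemma B.1. ∎

## C SGD Follows the Race

*Proof of Theorem 3.1.*

**Notation.** Choose $\zeta>0$ such that, with probability at least $1-\delta/2$, Proposition 3.4 holds, every stage has length at least $\zeta$, and the values of $h_{O_p}$ are $\zeta$-separated. The race involves only the bias and the candidate tables. Hence $\zeta$ can be chosen independently of $d$ and of the location of $S$. Condition on parameters with these properties.

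Put $\Delta=\sqrt{L\log d}$. By taking $L/\log d$ large, we can make each of the ratios $\Delta/\log d$, $\Gamma/\Delta$ and $L/\Gamma$ exceed any given constant. In particular, we may assume

$$|\mathcal C_\ell|\,e^{-2\Delta}\le e^{-\Delta}\le1/L\le1/12. \tag{8}$$

Write $X_\chi(t)=\log\theta_\chi(t)$, $Z_\chi(t)=L\,\xi_\chi(t/L)$ and $T_i=Ls_i$. The constants below do not depend on $d$ or $L$.

**Deterministic bounds.** Call a time *safe* if every null unit satisfies $0<\theta_\chi\le e^{-\Delta}$. At a safe time, (8) gives $0\le h_\theta\le1/2$, so the residual lies in $[1/2,2]$. Put $c_1=\log(1+\eta(1+1/\kappa_0)^{-2})$. From (4) and $\sigma'(t)=(1+t)^{-2}$, a step taken at a safe time has three properties.

- **(P1)** Every $X_\chi$ increases, by at most $\omega_+$.
- **(P2)** If $\theta_\chi\le1$, then $X_\chi$ increases by at least $c_1$.
- **(P3)** If $\theta_\chi\ge1$, then $\theta_\chi^4$ increases by at least $c_1$.

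We also use the inequalities $\kappa\sigma(\theta^2/\kappa)\le\theta^2$ and $0\le\kappa-\kappa\sigma(\theta^2/\kappa)\le\theta^{-2}$.

**Concentration.** For a unit $\chi$ and a set $O$ of candidates, the variables

$$W_t(\chi,O)=\log\big(1+2\eta(y_t-h_O(x_t))(2+\chi(x_t))\big)$$

are independent over $t$, lie in $[\omega_-,\omega_+]$, and have mean $\omega_\chi(O)$. We apply Hoeffding's maximal inequality and a union bound over at most $2^K|\mathcal C_\ell|$ pairs. With probability at least $1-1/d$,

$$\Big|\sum_{s<t}\big(W_s(\chi,O)-\omega_\chi(O)\big)\Big|\le C\Delta\qquad\text{for all }\chi,\ O\text{ and }t\le L/\omega_-. \tag{9}$$

We work on this event and prove the following statement by induction on $i\le p$.

**(H$_i$)** *There is an integer $t_i\in[T_i,T_i+C\Delta]$ such that all earlier times are safe, $\theta_\chi(t_i)\ge1$ for $\chi\in O_i$, and $|X_\chi(t)-Z_\chi(t)|\le C\Delta$ for $\chi\notin O_i$ and $t\le t_i$.*

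It holds for $i=0$ with $t_0=0$. The constant may increase at each of the at most $K$ induction steps.

**The plateau.** Assume (H$_i$), and let $t\in[t_i,T_{i+1}]$. Suppose that $X_\chi(s)\le-\Delta$ for all $\chi\notin O_i$ and all $t_i\le s<t$. These times are safe. By (8) and (P3),

$$\sup_x|h_{\theta_s}(x)-h_{O_i}(x)|\le\frac3L+\frac{C}{\sqrt{1+s-t_i}}. \tag{10}$$

For $\chi\notin O_i$, we also have $0\le1-\sigma'(\theta_\chi^2/\kappa_\chi)\le C/L$. The increment of $X_\chi$ therefore differs from $W_s(\chi,O_i)$ by at most $C/L+C(1+s-t_i)^{-1/2}$. These errors sum to at most $C\sqrt L\le C\Delta$. Together with (9) and (H$_i$), this gives a constant $C_1$ such that

$$|X_\chi(t)-Z_\chi(t)|\le C_1\Delta\qquad\text{for }\chi\notin O_i. \tag{11}$$

For these units, $Z_\chi(t)\le-\omega_-(T_{i+1}-t)$. So (11) implies $X_\chi(t)\le-\Delta$ whenever

$$t\le t_i':=\lfloor T_{i+1}-(C_1+1)\Delta/\omega_-\rfloor.$$

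By induction on $t$, the bounds (10), (11) and $X_\chi\le-\Delta$ for $\chi\notin O_i$ hold throughout $[t_i,t_i']$. This interval is nonempty because $T_{i+1}-T_i\ge\zeta L$.

**The opening.** Suppose $i<p$, and put $t_{i+1}=t_i'+\lceil C_2\Delta\rceil$ for a constant $C_2$ chosen below.

A unit outside $O_{i+1}$ has $Z_\chi(t_i')\le Z_\chi(T_{i+1})\le-\omega_-\zeta L$. Since $L/\Delta$ is large, (11) and (P1) show inductively that all such units stay below $-\Delta$ until $t_{i+1}$. All these times are therefore safe.

A unit in $O_{i+1}\setminus O_i$ has $Z_\chi(T_{i+1})=0$, and hence

$$X_\chi(t_i')\ge-\omega_+(T_{i+1}-t_i')-C_1\Delta\ge-C\Delta.$$

By (P2), it reaches zero by time $t_{i+1}$ if $C_2$ is large enough. We also take $C_2$ large enough that $t_{i+1}\ge T_{i+1}$. For units outside $O_{i+1}$, the error in (11) grows by at most $\omega_+\lceil C_2\Delta\rceil$ during this interval. This proves (H$_{i+1}$).

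**The stopping time.** Apply the plateau argument to the last stage. Null units follow the clock in the race, so at time $t_p'$ they all satisfy $X_\chi\ge-C\Delta>-\Gamma$. For large $d$ there are more than $K$ of them. Hence $\tau\le t_p'\le L/\omega_-$, which is part 1.

There are at most $K$ candidates, so some null unit has $X_\chi(\tau)\ge-\Gamma$. Null units track the race to within $C\Delta$ at all times up to $t_p'$. It follows that

$$\omega_-(T_{p+1}-\tau)\le\Gamma+C\Delta.$$

Thus $\tau\in[t_p+\zeta L/2,\ t_p']$. Take $O=O_p$ and $H=h_{O_p}$. Part 2 follows from (H$_p$), (8) and Proposition 3.4. Part 3 follows from (10) and the choice of $\zeta$. The total failure probability is at most $\delta/2+1/d\le\delta$. ∎

## D The Fitting Phase

*Proof of Theorem 3.2.* Let $c$ and $H$ be as in Theorem 3.1, and take $M\ge\max(4,8/c)$. Divide $[-1,1]$ into cells of length $2/M$. The values of $H$ lie in pairwise nonadjacent cells, none of which contains $-1$.

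There is therefore a continuous piecewise linear function $\Psi$ on this grid with $\Psi(-1)=0$, $|\Psi|\le2$ and

$$H+\Psi(H)=\mathbb E[y\mid x_{U_\ell}].$$

It is $2M$-Lipschitz. It is a combination of the ReLUs in (5), with coefficients $a^*$ satisfying $\|a^*\|^2\le16M^3$. By Theorem 3.1, $F_{a^*}$ is uniformly within $(1+2M)C/\sqrt L$ of $\mathbb E[y\mid x_{U_\ell}]$. This error tends to zero as $d\to\infty$.

The vector of ReLU features has squared norm at most $4M$. Let $r_t$ and $r_t^*$ be the residuals of $a_t$ and $a^*$ on the $t$-th sample. Then

$$\begin{aligned}\|a_{t+1}-a^*\|^2&\le\|a_t-a^*\|^2-2\eta'r_t(r_t-r_t^*)+4M\eta'^2r_t^2\\&\le\|a_t-a^*\|^2-\eta'(1-4M\eta')\,r_t^2+\eta'(r_t^*)^2.\end{aligned}$$

Take expectations, sum over $t<T'$, and use convexity. For $\eta'<1/(4M)$ we obtain

$$(1-4M\eta')\,\mathbb E(F_{\bar a}-y)^2\le\mathbb E(F_{a^*}-y)^2+\frac{16M^3}{\eta'T'}.$$

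It remains to choose $\eta'$ small and then $T'$ large. ∎

## E Lower Bound for Gaussian Gradients

*Proof of Theorem 4.1.*

**The target.** Draw a uniformly random ordered basis $A_1,\dots,A_k$ of $\mathbb F_2^k$. Each $A_i$, and each $A_i+A_j$ with $i\ne j$, is uniform among the nonzero vectors. The probability that one of them has weight less than $D$ is at most $k^{D+2}/(2^k-1)$, which is less than one for large $k$. Fix a basis for which none does. Identifying vectors with subsets of $[k]$, define

$$f(z)=\frac32+\sum_{i=1}^k2^{-i-1}\prod_{j\in A_i}z_j.$$

The value of $f$ determines the $k$ products, and these determine $z$. So $f$ is injective, with values in $[1,2]$. Neither $f$ nor $f^2$ has a nonzero Fourier coefficient of degree between $1$ and $D-1$.

**Part 1.** The loss and the first two moments of the stochastic gradient involve the label only through

$$\mathbb E[y^2],\quad\mathbb E[yh],\quad\mathbb E[y\nabla h],\quad\mathbb E[yh\,\nabla h\nabla h^\top],\quad\mathbb E[y^2\,\nabla h\nabla h^\top].$$

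If $h$ is affine in $x$, the factors multiplying $y$ and $y^2$ have degree at most $3<D$. So $y$ and $y^2$ may be replaced by their means, which do not depend on $\pi$.

**Part 2, one gradient.** Let $\varphi\in\{f,f^2\}$, and let $V$ be a function on the cube with values in a Euclidean space. Then

$$\operatorname{Cov}(\varphi_\pi,V)=\sum_{A\subseteq[k],\ |A|\ge D}\hat\varphi(A)\,\hat V(\pi(A)).$$

The set $\pi(A)$ is uniform among at least $\binom dD$ sets. The Cauchy–Schwarz inequality and Parseval's identity give

$$\mathbb E_\pi\|\operatorname{Cov}(\varphi_\pi,V)\|^2\le16\cdot2^k\binom dD^{-1}\mathbb E\|V\|^2. \tag{12}$$

Consider the reference problem in which $y$ has the same marginal law but is independent of $x$. In both problems, a Gaussian gradient at $\theta$ lies in the range of $J_\theta$. On this range we apply the invertible map $(J_\theta^+)^{1/2}$. Let $(\bar\mu_\pi,\bar\Sigma_\pi)$ and $(\bar\mu_0,\bar\Sigma_0)$ be the resulting means and covariances, and put

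$$\epsilon_\pi(\theta)^2=\|\bar\mu_\pi-\bar\mu_0\|^2+\|\bar\Sigma_\pi-\bar\Sigma_0\|_F^2.$$

The vector $\Phi=(J_\theta^+)^{1/2}\nabla h$ satisfies $\|\Phi\|^2\le B$, and both means have norm at most $2B^{3/2}$. Applying (12) to $\Phi$, $h\Phi\Phi^\top$ and $\Phi\Phi^\top$ gives

$$\mathbb E_\pi\,\epsilon_\pi(\theta)^2\le C_fB^4d^{-D}\qquad\text{for every }\theta. \tag{13}$$

Let $v=\operatorname{Var}(f)\in(0,1]$. In the reference problem, the gradient covariance is at least $v\,\mathbb E[\nabla h\nabla h^\top]$, so $\bar\Sigma_0\succeq vI$. Call $\theta$ *bad* for $\pi$ if $\epsilon_\pi(\theta)>v/2$. If $\theta$ is not bad, then $\bar\Sigma_\pi\succeq(v/2)I$.

Write $E=\bar\Sigma_\pi-\bar\Sigma_0$ and $e=\bar\mu_\pi-\bar\mu_0$. At a point that is not bad, the sum of the two Kullback–Leibler divergences between the Gaussians is

$$\tfrac12\operatorname{tr}(\bar\Sigma_\pi^{-1}E\,\bar\Sigma_0^{-1}E)+\tfrac12e^\top(\bar\Sigma_\pi^{-1}+\bar\Sigma_0^{-1})e\le C_f\,\epsilon_\pi(\theta)^2.$$

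**Part 2, the whole run.** Let $P_0$ and $P_\pi$ be the laws of the run in the two problems. Let $\tilde P_\pi$ be the law obtained by answering bad queries from the reference problem and all other queries from $f_\pi$. Put

$$\mathcal E_\pi=\mathbb E_{P_0}\sum_{t<T}\epsilon_\pi(\theta_t)^2.$$

The chain rule gives $\mathrm{KL}(P_0\,\|\,\tilde P_\pi)\le C_f\mathcal E_\pi$. Markov's inequality bounds the $P_0$-probability of making a bad query by $C_f\mathcal E_\pi$. The laws $\tilde P_\pi$ and $P_\pi$ can be coupled to agree until the first bad query. Pinsker's inequality, and the fact that total variation is at most one, therefore give

$$\mathrm{TV}(P_0,P_\pi)\le\min\big\{1,\ 2\,\mathrm{TV}(P_0,\tilde P_\pi)+C_f\mathcal E_\pi\big\}\le C_f\sqrt{\mathcal E_\pi}.$$

Since $P_0$ does not depend on $\pi$, (13) yields

$$\mathbb E_\pi\mathrm{TV}(P_0,P_\pi)\le C_fB^2\sqrt{T/d^D}.$$

Finally, clip $\hat h$ to $[1,2]$. This cannot increase its risk, and the risk then lies in $[0,1]$. Under $P_0$, the predictor is independent of $\pi$. By (12), its average risk is at least

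$$v-2\,\mathbb E\,|\operatorname{Cov}(f_\pi,\hat h)|\ge v-C_fd^{-D/2}.$$

Passing from $P_0$ to $P_\pi$ changes the expected risk by at most the total variation distance, which proves the theorem. ∎
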